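\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\Fa}{\mathcal{F}}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf A Critical Forgetting Rate and Optimal Bias Estimates\\ for Feynman-Kac Particle Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chan, Del Moral and Jasra proved that an ancestral line of a Feynman-Kac particle model with $N$ particles and horizon $n$ has relative bias $\mathcal{O}(n/N)$, if the potentials are bounded above and below and the model forgets its initial state at a summable rate. We determine how far this rate can be relaxed, and what replaces $n/N$ beyond that point. Suppose that each potential varies by a factor of at most $1+a$. Then the uniform total variation forgetting coefficient $\beta(k)$ either decays exponentially or satisfies $\limsup k\beta(k)\geq 1/a$, and the rate $1/(1+ak)$ occurs. Over the models with $\beta(k)\leq c/(c+ak)$, the worst logarithmic relative bias has order $n/N$ if $c<1$, and order $\min(n^{1+c}/N,\,n/N^{1/(1+c)})$ if $c\geq1$. The required population therefore jumps from linear to quadratic at $c=1$. For $c\geq 1$, order $n^{1+c}$ particles are also needed, in the worst case, for total variation accuracy on path space under any unbiased selection scheme, and for a non-vanishing spectral gap of the particle Gibbs sampler with ancestral tracing. For $c>1$, a Mittag-Leffler function gives the exact logarithmic asymptotics of the best lower bias constant and of the best minorization constant. We also find the best bias constants, for all $n$ and $N$, under the bounded ratio assumption of those authors.
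\end{abstract}

\section{Introduction}

A Feynman-Kac measure is the law of a Markov path reweighted by a product of potential functions. Smoothing distributions and laws of processes conditioned to survive are standard examples \cite{d-2004,d-2013}. Such a measure is usually sampled by evolving $N$ particles through $n$ selection and mutation steps, and then tracing back the ancestors of one particle.

Chan, Del Moral and Jasra \cite{cdj} showed that the law of this line lies between $1-Cn/N$ and $1+Cn/N$ times the target, once $N\geq Cn$. The constant is free of $n$ when the potentials are bounded above and below and the model forgets its initial state at a summable rate. Related lower estimates are proved in \cite{alv,hr,ldm}, and expansions under a similar summability condition in \cite{dkp}. One may ask whether summability is the right condition for a population that is linear in the horizon, how many particles are needed without it, and what the best constants are.

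We answer these questions for potentials that vary by a factor of at most $1+a$. The boundary is not summability but the rate $1/(ak)$, with this constant. A model that forgets at least as fast as $c/(ak)$ for some $c<1$ and all large $k$ must forget exponentially fast. So rates such as $k^{-2}$ or $1/(k\log k)$ never occur, even for time-inhomogeneous models. On the other side, for every sufficiently regular rate at or above the boundary we construct a model that has exactly this rate, and we find the order of the worst case population size. It is $n^{1+c}$ for the rate $c/(c+ak)$ with $c\geq1$, and it is stretched exponential for slower power laws.

The same transition takes place for the particle Gibbs sampler of \cite{adh}. Below the boundary its spectral gap is at least $e^{-Cn/N}$. At the boundary, the logarithm of the worst gap has order $-n/\sqrt N$ when $n$ is large compared with $\sqrt N$. For $c>1$ we obtain exact equivalents for the logarithms of the best lower bias constant and the best minorization constant, with no restriction on the relative growth of $n$ and $N$.

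The closest result on semigroups is due to Champagnat and Villemonais \cite[Theorem 2.1]{cv}. For time-homogeneous absorbed processes, they show that integrable uniform convergence to a quasi-stationary law is exponential. Our criterion applies to blocks of steps the comparison between a Dobrushin coefficient and the variation of a potential that is used in \cite{gd}, together with a cone argument in the tradition of \cite{birkhoff}. It is classical that reducible chains can converge at rate $1/k$; see \cite{vdp} for a survey covering such chains. On the particle side, the bound by Jensen's inequality for a system with frozen paths comes from \cite{alv,hr,ldm}. The step by step control of ratios comes from \cite{cdj}, and the Feynman-Kac model with a frozen path from \cite{cdj,dkp}. Lower bounds on sampling cost under assumptions on approximate value functions appear in \cite{golowich,zhu}, and \cite{klsv} treats backward sampling for strongly mixing models. To our knowledge, the threshold constant and the matching estimates at and beyond the threshold are new.

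Section \ref{sec:fk} describes the models and states the result on forgetting rates. Section \ref{sec:mf} states the bias estimates, and Section \ref{sec:pg} those for the particle Gibbs sampler. Section \ref{sec:semi} contains the semigroup analysis and the extremal models, from which the particle theorems are deduced in Section \ref{sec:proofs}. Two technical lemmas are proved in the appendix.

\section{Feynman-Kac Models and Forgetting Rates}\label{sec:fk}

\subsection{Notation}

We write $\mu(f)=\int f\,d\mu$, and let kernels act on functions on the right and on measures on the left. For probability measures, $\|\mu-\nu\|_{tv}:=\sup_B|\mu(B)-\nu(B)|$. This is half the norm used in \cite{cdj}. For a positive function $f$ we set $\rat(f):=\sup f/\inf f$. The notation $x\asymp y$ means that $x/y$ lies between two positive constants that do not depend on $n$ or $N$, and $x\sim y$ means that $x/y\to1$. In all theorems $n\geq1$ and $N\geq2$.

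\subsection{Feynman-Kac Models}

A model consists of measurable spaces $S_p$, $p\geq0$, a law $\eta_0$ on $S_0$, Markov kernels $M_{p+1}$ from $S_p$ to $S_{p+1}$, and positive potentials $G_p$ with $\rat(G_p)<\infty$. Put
$$
Q_{p+1}(x,dy):=G_p(x)M_{p+1}(x,dy),\qquad Q_{p,q}:=Q_{p+1}\cdots Q_q,\qquad P_{p,q}(f):=\frac{Q_{p,q}(f)}{Q_{p,q}(1)}.
$$
With $Z_n:=\eta_0Q_{0,n}(1)$, the marginal and path measures are
$$
\eta_n:=\frac{\eta_0Q_{0,n}}{Z_n},\qquad \pi_n(dx):=\frac1{Z_n}\,\eta_0(dx_0)\prod_{p=1}^nQ_p(x_{p-1},dx_p).
$$
The forgetting coefficients are $\beta(0):=1$ and
$$
\beta(k):=\sup_{p\geq0}\ \sup_{x,y\in S_p}\|P_{p,p+k}(x,\cdot)-P_{p,p+k}(y,\cdot)\|_{tv},\qquad k\geq1.
$$
They are non-increasing, because $P_{p,q}(x,\cdot)$ is a mixture of the laws $P_{p+1,q}(y,\cdot)$.

A \emph{rate} is a non-increasing sequence $\alpha$ in $[0,1]$ with $\alpha(0)=1$. We consider two classes of models, with parameters $\rho\geq1$ and $(a,\alpha)$, where $a>0$.
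\begin{itemize}
\item[({\bf A1})] $\rat(Q_{p,q}(1))\leq\rho$ for all $p\leq q$.
\item[({\bf A2})] $\rat(G_p)\leq g:=1+a$ for all $p$, and $\beta(k)\leq\alpha(k)$ for all $k$.
\end{itemize}
These correspond to the two assumptions of \cite{cdj}, except that $\alpha$ need not be summable. Our results are expressed through
\begin{equation}\label{def-r}
r_k:=\prod_{0\leq i<k}(1+a\alpha(i)),\qquad A_k:=\alpha(k)\,r_k,\qquad R_n:=\sum_{k=1}^nr_k.
\end{equation}
Notice that $r_0=A_0=1$ and $r_{k+1}=r_k+aA_k$.

We call $\alpha$ \emph{subcritical} if $A_\ell<1$ for some $\ell\geq1$. We call it \emph{slow} if it is positive and the ratios $\sigma_k:=A_{k+1}/A_k$ satisfy
$$
\sigma_0\geq\sigma_1\geq\sigma_2\geq\cdots\geq1.
$$
A positive rate for which $(A_k)$ is log-concave is of exactly one of these two types.

\subsection{A Gap in the Forgetting Rates}

\begin{theo}\label{T-gap}
(i) Assume (A2), with $A_\ell<1$ for some $\ell\geq1$. Then (A1) holds with $\rho=r_\ell/(1-A_\ell)$, and
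$$
\beta(k)\leq2\left(1-\frac{1-A_\ell}{4\rho^2}\right)^{\lfloor k/\ell\rfloor}.
$$
Every rate with $\limsup_k k\alpha(k)<1/a$ is subcritical.

(ii) Suppose that $\rat(G_p)\leq1+a$ for all $p$. Then either $\beta$ decays exponentially, or
\begin{equation}\label{gap}
\prod_{0\leq k<n}(1+a\beta(k))\geq1+an\quad\mbox{for all }n,\qquad\mbox{and}\qquad\limsup_{k\to\infty}k\beta(k)\geq\frac1a.
\end{equation}

(iii) For every slow rate $\alpha$, some time-homogeneous model satisfies (A2) with $\beta(k)=\alpha(k)$ and $\rat(Q_{0,k}(1))=r_k$ for all $k$. For the slow rate $\alpha(k)=1/(1+ak)$, both inequalities in (\ref{gap}) are equalities.
\end{theo}

\subsection{Illustrations}

Our main example is the rate
\begin{equation}\label{alpha-c}
\alpha_c(k):=\frac{c}{c+ak},\qquad c>0.
\end{equation}
With $b:=c/a$ and $K:=\Gamma(b)/\Gamma(b+c)$, we have
\begin{equation}\label{r-c}
r_k=\prod_{i<k}\frac{i+b+c}{i+b}\sim Kk^c,\qquad A_k\sim bKk^{c-1},\qquad R_n\sim\frac{K\,n^{1+c}}{1+c}.
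\end{equation}
This rate is subcritical for $c<1$.

For $c\geq1$ and $0<\gamma\leq1$, the rate $\alpha_c^\gamma$ is slow. Indeed, with $y=k+1+b$,
$$
\sigma_k=(1-1/y)^\gamma+ab^\gamma y^{-\gamma}.
$$
This tends to $1$, and its derivative $\gamma y^{-\gamma-1}[(y-1)^{\gamma-1}-ab^\gamma]$ is non-positive because $y-1\geq b$ and $ab\geq1$. For $\gamma<1$, (\ref{def-r}) gives $\log R_n\sim c^\gamma(an)^{1-\gamma}/(1-\gamma)$.

Theorem \ref{T-gap} also applies to a homogeneous continuous time semigroup
$$
Q_t(f)(x)=\EE_x\Big(f(X_t)\,e^{-\int_0^tV(X_s)ds}\Big),\qquad \sup V-\inf V\leq v.
$$
Its skeleton of mesh $h$ is a model with $1+a=e^{hv}$. Letting $h\downarrow0$, we see that forgetting is either exponential or satisfies $\limsup t\beta(t)\geq1/v$. The constant is attained by a process that jumps at rate $v$ from a state with $V=0$ to an absorbing state with $V=v$, for which $\beta(t)=1/(1+vt)$.

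\section{Mean Field Particle Models}\label{sec:mf}

\subsection{Description of the Models}

The particles $\xi_0^1,\ldots,\xi_0^N$ are independent with law $\eta_0$. Given the past, each particle at time $p+1$ independently chooses a parent $i$ with probability proportional to $G_p(\xi_p^i)$, and then moves according to $M_{p+1}(\xi_p^i,\cdot)$. We write $m_p:=N^{-1}\sum_i\delta_{\xi_p^i}$. Let $\pi_n^N$ be the law of the ancestral line of a uniformly chosen particle at time $n$. It is the mean of the occupation measure of the genealogical tree.

Given a class of models, let $b^-_{n,N}$ and $b^+_{n,N}$ be the best constants such that
$$
b^-_{n,N}\,\pi_n(f)\ \leq\ \pi_n^N(f)\ \leq\ b^+_{n,N}\,\pi_n(f)
$$
for every model in the class and every $f\geq0$. The worst logarithmic relative bias is
$$
\Delta_{n,N}:=\max\big(-\log b^-_{n,N},\ \log b^+_{n,N}\big).
$$

In Theorem \ref{T-bias}(iii) only, we allow any \emph{unbiased selection scheme}. This means that, given the past, particle $i$ has on average $G_p(\xi_p^i)/m_p(G_p)$ of the $N$ children, and that the children then move independently. Residual, stratified and systematic selection are examples.

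\subsection{The Best Upper and Lower Bias Constants}

Let $B_t$ be binomial with parameters $N-1$ and $t$, and set
$$
\chi_N(\rho):=\max_{0\leq t\leq1}\EE\left(\frac{1+(\rho-1)t}{1+(\rho-1)B_t/N}\right).
$$

\begin{theo}\label{T-const}
For the class (A1) and all $n,N$,
$$
b^-_{n,N}=\left(1+\frac{\rho-1}N\right)^{-n},\qquad b^+_{n,N}=\chi_N(\rho)^n\leq\left(1+\frac{\rho-1}N\right)^n.
$$
As $N\to\infty$, $N(\chi_N(\rho)-1)$ tends to $\rho/4$ if $\rho\geq2$, and to $1-1/\rho$ if $\rho\leq2$.
\end{theo}

\begin{rem}
For $\rho\geq2$ the optimal first order constants are thus $\rho-1$ and $\rho/4$. Those of \cite{cdj} are $\rho^2-1$ and about $4\rho^6$. A lower estimate with a constant linear in $\rho$ is already contained in \cite{alv,hr}. Linear dependence on both sides is needed below, where the ratios grow with the horizon.
\end{rem}

\subsection{Bias Estimates on Both Sides of the Threshold}

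\begin{theo}\label{T-bias}
Consider the class (A2), and set $\kappa:=a/(2eg)$.

(i) If $\alpha$ is subcritical, and $\rho$ is as in Theorem \ref{T-gap}(i), then
$$
n\log(1+a/N)\leq\Delta_{n,N}\leq(\rho-1)\,n/N.
$$

(ii) If $\alpha$ is slow, then $R_n\geq an^2/2$ and, for some $\kappa'>0$ depending only on $a$,
$$
\kappa'\min\left(1,\frac{R_n}N\right)\ \leq\ 1-b^-_{n,N}\ \leq\ \Delta_{n,N}\ \leq\ \frac{R_n}N.
$$

(iii) If $\alpha$ is slow, there is a time-homogeneous model in the class, with an initial law depending on $(n,N)$, such that for every unbiased selection scheme
$$
\|\pi_n^N-\pi_n\|_{tv}\geq1-4\left(\frac N{\kappa R_n}\right)^{1/3}.
$$
\end{theo}

For slow rates, $N\gg R_n$ therefore gives a small relative bias for every non-negative function. With $N\ll R_n$, the law of the sampled line can be almost singular with respect to the target. For the rates (\ref{alpha-c}) we can describe all population sizes. Put
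$$
\Lambda_c(s):=\log\sum_{l\geq0}\frac{(\Gamma(2+c)\,s)^l}{\Gamma(1+(1+c)l)}.
$$
The series is the Mittag-Leffler function of index $1+c$ at $\Gamma(2+c)s$. Its classical asymptotics give
\begin{equation}\label{ML}
\Lambda_c(s)\sim s\quad(s\to0),\qquad\Lambda_c(s)\sim(\Gamma(2+c)s)^{1/(1+c)}\quad(s\to\infty).
\end{equation}

\begin{theo}\label{T-exact}
Consider the class (A2) with $\alpha=\alpha_c$. If $c\geq1$, then for all $n,N$,
\begin{equation}\label{order}
\Delta_{n,N}\asymp\min\left(\frac{n^{1+c}}N,\ \frac n{N^{1/(1+c)}}\right).
\end{equation}
If $c>1$, then as $\min(n,N)\to\infty$,
\begin{equation}\label{exact}
-\log b^-_{n,N}\sim\Lambda_c(R_n/N).
\end{equation}
\end{theo}

\section{Frozen Paths and the Particle Gibbs Sampler}\label{sec:pg}

\subsection{Description of the Models}

Fix $j\in\{1,2\}$ paths $z^1,\ldots,z^j$. In the \emph{frozen system}, particle $i\leq j$ sits at $z_p^i$ at time $p$ and descends from particle $i$. The other $N-j$ particles are generated as before, choosing their parents among all $N$ particles. Let $\Fa_p$ be the history up to time $p$. Given $\Fa_{p-1}$, the free particles at time $p$ are independent with law
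$$
\mu_0:=\eta_0,\qquad\mu_p:=m_{p-1}Q_p/m_{p-1}(G_{p-1}).
$$
For this system we set
$$
\Za_n:=\prod_{0\leq p<n}m_p(G_p),\qquad D_n(z^1,\ldots,z^j):=\EE(Z_n/\Za_n).
$$

The particle Gibbs kernel $\KK_n(z,\cdot)$ is the law of a uniformly chosen ancestral line at time $n$, when the single path $z$ is frozen. It is reversible for $\pi_n$ \cite[Theorem 1]{alv}. Let $\KK_n^\circ$ be its restriction to the event that the chosen line contains no frozen particle. Outside this event, the line starts at $z_0$. We use the known identities
\begin{equation}\label{density}
\pi_n^N(dx)=D_n(x)\,\pi_n(dx),\qquad\KK_n^\circ(z,dx)=(1-1/N)^{n+1}D_n(z,x)\,\pi_n(dx);
\end{equation}
see \cite[Theorem 4.2]{hr} and \cite[Lemma 5]{alv}. To check them, fix the indices of the chosen line. Each link contributes $Q_{p+1}(x_p,dx_{p+1})/(Nm_p(G_p))$, the final choice contributes $1/N$, and the remaining particles evolve as if $x$ were frozen. There are $N^{n+1}$ index sequences in the first case and $(N-1)^{n+1}$ in the second.

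\subsection{Minorization and Spectral Gap Estimates}

Let $\epsilon_{n,N}$ be the largest constant such that $\KK_n(z,\cdot)\geq\epsilon_{n,N}\pi_n$ for all $z$ and all models in the class (A2). Let $\lambda_{n,N}$ be the infimum, over this class, of the spectral gap
$$
\inf_f\ \frac1{2\Var_{\pi_n}(f)}\iint\pi_n(dz)\,\KK_n(z,dx)\,(f(z)-f(x))^2.
$$
The definitions give $\epsilon_{n,N}\leq\lambda_{n,N}$.

\begin{theo}\label{T-pg}
(i) If $\alpha$ is subcritical, and $\rho$ is as in Theorem \ref{T-gap}(i), then
$$
\epsilon_{n,N}\geq(1-1/N)^{n+1}(1+2\rho/N)^{-n}.
$$

(ii) If $\alpha$ is slow, then
$$
1-\frac{4R_n}N\ \leq\ \epsilon_{n,N}\ \leq\ \lambda_{n,N}\ \leq\ 8\left(\frac N{\kappa R_n}\right)^{1/3}.
$$

(iii) If $\alpha=\alpha_c$ with $c\geq1$, there is $C=C(a,c)$ such that, for $n\geq CN^{1/(1+c)}$,
$$
-\log\lambda_{n,N}\asymp n/N^{1/(1+c)}.
$$

(iv) If $\alpha=\alpha_c$ with $c>1$, then $-\log\epsilon_{n,N}\sim\Lambda_c(2R_n/N)$ as $\min(n,N)\to\infty$.
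\end{theo}

Once (A1) is known, part (i) is an estimate of the type proved in \cite{alv}. It is included for comparison. We do not determine the leading constants at $c=1$, nor those of $\log b^+_{n,N}$ and $\log\lambda_{n,N}$ under (A2).

\section{Semigroup Estimates}\label{sec:semi}

\subsection{Proof of Theorem \ref{T-gap}(i) and (ii)}

Assume (A2), and let $f>0$ have $\rat(f)<\infty$. The oscillation of $P_{p,p+k}(f)$ is at most $\alpha(k)$ times that of $f$, and its infimum is at least $\inf f$. Hence
\begin{equation}\label{ratP}
\rat(P_{p,p+k}(f))\leq1+\alpha(k)(\rat(f)-1).
\end{equation}
Since $Q_{p,q+1}(1)=Q_{p,q}(1)\,P_{p,q}(G_q)$, induction gives the first of the following bounds, and (\ref{ratP}) then gives the second:
\begin{equation}\label{ratQ}
\rat(Q_{p,p+k}(1))\leq r_k,\qquad\rat(Q_{p,p+k}(f))\leq r_k+A_k\rat(f).
\end{equation}

Let $A:=A_\ell<1$ and $\rho:=r_\ell/(1-A)$. We have $r_k\leq\rho$ for $k\leq\ell$, and $r_\ell+A\rho=\rho$. So (A1) follows from (\ref{ratQ}) by induction in steps of length $\ell$.

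Now fix $p\leq q$ and a measurable set $B\subset S_q$. Put $J:=\lfloor(q-p)/\ell\rfloor$, $p_i:=q-i\ell$ and $f_0:=1+1_B$. We construct positive functions $f_i$ on $S_{p_i}$, $i\leq J$, with $\rat(f_i)\leq2\rho$. Given $f_i$, set
$$
\phi:=Q_{p_{i+1},p_i}(f_i),\qquad h:=Q_{p_{i+1},q}(1),\qquad t:=\frac{1-A}2\,\frac{\inf\phi}{\sup h},\qquad f_{i+1}:=\phi-th.
$$
By (\ref{ratQ}), $\rat(\phi)\leq(1+A)\rho$. Since $\frac{1+A}2\inf\phi\leq f_{i+1}\leq\sup\phi$, we get $\rat(f_{i+1})\leq2\rho$. Moreover,
$$
th\geq\frac{1-A}{2\rho}\inf\phi\geq\varepsilon\phi,\qquad\mbox{where }\varepsilon:=\frac{1-A}{4\rho^2}.
$$
By induction, $0\leq f_J\leq(1-\varepsilon)^JQ_{p_J,q}(f_0)$, and $Q_{p_J,q}(f_0)-f_J$ is a constant multiple of $Q_{p_J,q}(1)$. Apply $Q_{p,p_J}$ and divide by $Q_{p,q}(1)$. We find that $P_{p,q}(f_0)$ is a constant plus a function with values in $[0,2(1-\varepsilon)^J]$. This is the stated bound on $\beta$.

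If a rate is not subcritical, then $r_{k+1}=r_k+aA_k\geq r_k+a$ for all $k$. Therefore
\begin{equation}\label{linear}
\exp\Big(a\sum_{k<n}\alpha(k)\Big)\geq r_n\geq1+an,
\end{equation}
which forces $\limsup k\alpha(k)\geq1/a$. This completes (i). Part (ii) follows on taking $\alpha=\beta$. \qed

\subsection{Extremal Models and the Proof of Theorem \ref{T-gap}(iii)}\label{sec:extremal}

Let $\alpha$ be slow and $\theta\in[0,1]$. Put $w_0:=1$ and, for $i\geq1$,
$$
w_i:=A_i-\theta A_{i-1}=A_{i-1}(\sigma_{i-1}-\theta)\geq0.
$$
If one $w_i$ vanishes, so do all later ones, and we set $0/0:=0$. As $(\sigma_i)$ is non-increasing, we have $w_{i+1}/w_i\leq\sigma_{i-1}$ for $i\geq1$. Also $\theta+w_1=\sigma_0=g\alpha(1)\leq g$.

The model $\mathcal M_\theta$ has state space $\{\partial,0,1,2,\ldots\}$, with $G(\partial)=1$ and $G(i)=g$ on the integers. Its kernel $Q=GM$ is given by
$$
Q(\partial,\partial)=1,\qquad Q(0,0)=\theta,\qquad Q(i,i+1)=w_{i+1}/w_i\quad(i\geq0).
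$$
The rest of the mass $g$ of $Q(i,\cdot)$ is placed on $\partial$. The preceding inequalities show that this rest is non-negative.

Started from $0$, the mass on the integers after $k$ steps is $\sum_{i=0}^k\theta^{k-i}w_i=A_k$. Hence
$$
Q^{k+1}(1)(0)=Q^k(G)(0)=Q^k(1)(0)+aA_k.
$$
It follows that $Q^k(1)(0)=r_k$, and that $P_{0,k}(0,\cdot)$ gives mass $\alpha(k)$ to the integers.

Started from $i\geq1$, let $y_k$ be the mass that $P_{0,k}(i,\cdot)$ gives to the integers. Then $y_0=1$ and, by induction,
$$
y_{k+1}=\frac{w_{i+k+1}}{w_{i+k}}\,\frac{y_k}{1+ay_k}\leq\sigma_k\,\frac{\alpha(k)}{1+a\alpha(k)}=\alpha(k+1).
$$
So every law $P_{0,k}(x,\cdot)$ has mass at least $1-\alpha(k)$ at $\partial$, and $\beta(k)\leq\alpha(k)$. Comparing the states $0$ and $\partial$, and using (\ref{ratQ}), gives $\beta(k)=\alpha(k)$ and $\rat(Q^k(1))=r_k$. \qed

\medskip
Both ends of this family will be used. For $\theta=1$, the particles at $0$ are dominated by a critical branching process, which dies out too early. For $\theta=0$ and $\alpha=\alpha_c$ with $c>1$, the descendants of a path frozen at $0$ obey a law of large numbers, so that Jensen's inequality becomes sharp.

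\subsection{Estimates Valid for Every Model}

In this subsection we rescale the potentials so that $\eta_p(G_p)=1$. This leaves $D_n$ unchanged, and gives $Z_n=1$ and $\eta_pQ_{p,q}=\eta_q$.

\begin{prop}\label{P-upper}
Let $z$ be any path. Under (A1),
$$
(1+(\rho-1)/N)^{-n}\leq D_n(z)\leq\chi_N(\rho)^n.
$$
Under (A2), for every $1\leq L\leq n$,
$$
|\log D_n(z)|\leq(n-L)\,a\alpha(L)+\frac1N\sum_{k=1}^nr_{k\wedge L}.
$$
\end{prop}

\begin{proof}
Let $h_p:=Q_{p,(p+L)\wedge n}(1)$ and $e_p:=m_p(Q_{p+1}h_{p+1})/m_p(h_p)$. We have $m_p(G_p)\mu_{p+1}(h_{p+1})=e_p\,m_p(h_p)$ and $\mu_0(h_0)=\mu_n(h_n)=1$. Thus
\begin{equation}\label{telescope}
\frac1{\Za_n}=\prod_{0\leq p<n}\frac1{e_p}\,\frac{\mu_p(h_p)}{m_p(h_p)}.
\end{equation}
If $p+L\geq n$, then $e_p=1$. Otherwise $e_p$ is an average of the function $P_{p,p+L}(G_{p+L})$, and so is $\eta_{p+L}(G_{p+L})=1$. In that case (\ref{ratP}) gives $|\log e_p|\leq a\alpha(L)$.

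By (\ref{ratQ}), $\rat(h_p)\leq r_{(n-p)\wedge L}$. Bound the factors $e_p$ in (\ref{telescope}), and then apply Lemma \ref{L-one} conditionally on $\Fa_{p-1}$, for $p=n-1,\ldots,0$. This proves the second claim. The first is the same argument with $L=n$ and $\rat(h_p)\leq\rho$.
\end{proof}

Next, freeze $j$ paths and put $\omega:=j/N$. Let $\zeta_p:=j^{-1}\sum_{i\leq j}\delta_{z_p^i}$ and $\nu_p(f):=\EE(\Za_p\,\mu_p(f))$. Since $\Za_{p+1}\mu_{p+1}=\Za_p\,m_pQ_{p+1}$, we have
$$
\nu_{p+1}=\big((1-\omega)\nu_p+\omega\,\nu_p(1)\,\zeta_p\big)Q_{p+1}.
$$
For $j=1$ this is the evolution of the Feynman-Kac model with a frozen path of \cite{cdj,dkp}. Iterating it yields
\begin{equation}\label{nu}
\nu_n=(1-\omega)^n\eta_n+\omega\sum_{0\leq p<n}(1-\omega)^{n-1-p}\,\nu_p(1)\,\zeta_pQ_{p,n}.
\end{equation}
Define $u_n=u_n(\omega)$ and $U_n=U_n(\omega)$ by $u_0=U_0=1$ and
\begin{equation}\label{renewal}
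u_n=(1-\omega)^n+\omega\sum_{p<n}(1-\omega)^{n-1-p}r_{n-p}u_p,\qquad U_n=1+\omega\sum_{p<n}r_{n-p}U_p.
\end{equation}
By induction,
\begin{equation}\label{uU}
(1-\omega)^nU_n\leq u_n\leq U_n,\qquad\mbox{and}\qquad1+\omega R_n\leq U_n\leq\frac1{1-\omega R_n}\quad\mbox{if }\omega R_n<1.
\end{equation}

Under (A2) we have $Q_{p,n}(1)\leq r_{n-p}$, because this function has $\eta_p$-mean one. So (\ref{nu}) gives $\EE(\Za_n)=\nu_n(1)\leq u_n$. By Jensen's inequality and (\ref{density}),
\begin{equation}\label{jensen}
D_n(z^1,\ldots,z^j)\geq\frac1{U_n(j/N)},\qquad b^-_{n,N}\geq\frac1{U_n(1/N)},\qquad\epsilon_{n,N}\geq\frac{(1-1/N)^{n+1}}{U_n(2/N)}.
\end{equation}

\subsection{Estimates for the Extremal Models}

Fix $N$, and consider the models in the class (A2) with countable state spaces. Let $d_0(n)$ be the infimum of $\pi_n\KK_n^\circ(1)$ over these models. For $j=1,2$, let $d_j(n)$ be the infimum of $D_n(z^1,\ldots,z^j)$ over these models and over paths of positive $\pi_n$-mass.

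\begin{lem}\label{L-concat}
For $j=0,1,2$ and $0\leq L\leq n$, we have $d_j(n)\leq d_j(L)^{\lfloor(n+1)/(L+1)\rfloor}\leq1$. Moreover,
$$
b^-_{n,N}\leq d_1(n),\qquad\epsilon_{n,N}\leq d_2(n),\qquad\lambda_{n,N}\leq2d_0(n).
$$
\end{lem}

\begin{proof}
Run one model up to time $n_1$. Set $G_{n_1}=1$, let $M_{n_1+1}(x,\cdot)$ be the initial law of a second model, and continue with that model. The result satisfies (A2), since $P_{p,q}(x,\cdot)$ does not depend on $x$ when $p\leq n_1<q$. Its path measure is a product. In a frozen system, the positions after time $n_1$ are independent of the earlier ones, so $D_{n_1+n_2+1}$ factorizes. By (\ref{density}), so does the kernel $\KK^\circ_{n_1+n_2+1}$. Hence $d_j(n_1+n_2+1)\leq d_j(n_1)d_j(n_2)$. Together with $d_j(0)\leq1$, this proves the first claim.

The bound on $b^-_{n,N}$ follows from (\ref{density}). For the other two, attach to the initial state an independent fair sign that affects neither $G_0$ nor $M_1$. If $z$ and $x$ have opposite signs, then
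$$
\KK_n(z,\{x\})=\KK_n^\circ(z,\{x\})\leq D_n(z,x)\,\pi_n(\{x\}).
$$
This bounds $\epsilon_{n,N}$. Taking the sign as test function bounds the spectral gap by $2\pi_n\KK_n^\circ(1)$.
\end{proof}

\begin{lem}\label{L-fluct}
Let $\alpha$ be slow, $j\in\{1,2\}$ and $\omega=j/N$. Consider $\mathcal M_0$ with $\eta_0=\delta_\partial$, and freeze $j$ particles at $0$ at all times. Then
$$
\Za_n\geq1,\qquad\EE(\Za_n)=u_n,\qquad d_j(n)\leq\EE(1/\Za_n).
$$
For every $y\geq1$ there is a random variable $W\geq1$, equal to $\Za_n$ on $\{\Za_n\leq y\}$, such that
$$
\EE(W)=u_n,\qquad\Var(W)\leq y\,\omega^2u_n^3V_n,\qquad\mbox{where }V_n:=\sum_{k=1}^nr_k^2\sum_{i=1}^k\frac1{A_i}\leq2R_n^2.
$$
\end{lem}

\begin{proof}
As $G\geq1$, the sequence $\Za_p$ is non-decreasing and starts at $1$. We have $\eta_p=\delta_\partial$, so the potentials are already normalized. Also $\zeta_pQ_{p,n}(1)=r_{n-p}$. Thus (\ref{nu}) gives $\EE(\Za_p)=u_p$, and $(u_p)$ is non-decreasing.

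In $\mathcal M_\theta$ with $\theta>0$ and initial law $\theta\delta_0+(1-\theta)\delta_\partial$, the path $(0,\ldots,0)$ has positive mass. With $j$ copies of this path frozen, $D_n$ is a finite sum that is continuous in $\theta$ at $0$. Letting $\theta\downarrow0$ gives $d_j(n)\leq\EE(1/\Za_n)$.

In $\mathcal M_0$ we have $Q^l(i,i+l)=A_{i+l}/A_i$. Since $A_i\leq r_i$,
\begin{equation}\label{Qi}
Q^k(1)(i)=1+\frac{r_{i+k}-r_i}{A_i}\leq\frac{r_{i+k}}{A_i}.
\end{equation}
By (\ref{ratQ}) and $Q^k(1)(\partial)=1$, the left side is also at most $r_k$. As $A_i\geq1$, the equality in (\ref{Qi}) therefore gives $r_k/A_i\leq r_i+r_{k-i}-1$ for $1\leq i\leq k$. Summing over $i$ yields $r_k\sum_{i=1}^k1/A_i\leq2R_k$, and hence $V_n\leq2R_n^2$.

Define $H_n:=1$ and
$$
H_p:=\omega H_{p+1}(0)\,G+(1-\omega)\,Q(H_{p+1}).
$$
Then $W_p:=\Za_p\,m_p(H_p)$ is a martingale, with $W_n=\Za_n$ and deterministic initial value $W_0=u_n$. For $p<n$,
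$$
H_p(\partial)=\omega H_{p+1}(0)+(1-\omega)H_{p+1}(\partial)=u_{n-p-1},
$$
because the middle expression is the value of $W_0$ for the horizon $n-p-1$. Using $G\leq Q^{n-p}(1)$, backward induction gives
$$
0\leq H_p\leq H_p(\partial)\,Q^{n-p}(1)\leq u_n\,Q^{n-p}(1).
$$
With (\ref{Qi}) and $Q^{n-p}(1)\geq1$, this implies $|H_p(i)-H_p(\partial)|\leq u_nr_{n-p+i}/A_i$. By (\ref{nu}), the measure $\nu_p$ is carried by $\{\partial,1,\ldots,p\}$, and $\nu_p(\{i\})\leq\omega u_nA_i$.

The sequence $\Za_p$ is predictable and non-decreasing, so $T:=\max\{p\leq n:\Za_p\leq y\}$ is a stopping time. Take $W:=W_T=\EE(\Za_n\,|\,\Fa_T)$. Only the variance remains to be bounded. Conditional independence of the free particles gives
$$
\Var(W_p\,|\,\Fa_{p-1})\leq\omega\,\Za_p^2\,\mu_p\big((H_p-H_p(\partial))^2\big).
$$
Since $\{T\geq p\}=\{\Za_p\leq y\}$, we conclude that
$$
\Var(W)\leq y\omega\sum_{p=1}^n\nu_p\big((H_p-H_p(\partial))^2\big)\leq y\omega^2u_n^3\sum_{p=1}^n\sum_{i=1}^p\frac{r_{n-p+i}^2}{A_i}=y\omega^2u_n^3V_n.
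$$
\end{proof}

\begin{lem}\label{L-extinct}
Let $\alpha$ be slow, and suppose that $\tau:=(N/(\kappa R_n))^{1/3}\leq1$. Consider $\mathcal M_1$ with $\eta_0\propto\delta_0+\tau r_n\delta_\partial$. There is a set of paths $B$ such that
$$
\pi_n(B)\geq1-2\tau,\qquad\pi_n^N(B)\leq2\tau,\qquad\sup_z\KK_n^\circ(z,B)\leq2\tau.
$$
The second bound holds for every unbiased selection scheme.
\end{lem}

\begin{proof}
Let $\ell$ be the largest integer in $[0,n]$ with $r_{n-\ell}\geq e^{-\tau}r_n$, and let $B:=\{x_\ell=0\}$. The state $0$ can be entered only from itself, and $Q(0,0)=1$. Hence
$$
\pi_n(B)=\frac{r_{n-\ell}}{(1+\tau)r_n}\geq1-2\tau.
$$
The sequence $\log r_k$ is concave, because $\alpha$ is non-increasing. So the maximality of $\ell$ gives $r_{n-i(\ell+1)}\leq e^{-i\tau}r_n$ whenever $i(\ell+1)\leq n$. Therefore
\begin{equation}\label{Rell}
R_n\leq\frac{(\ell+1)r_n}{1-e^{-\tau}}\leq\frac{2(\ell+1)r_n}\tau.
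\end{equation}

Let $Y_p$ be the number of particles at $0$ at time $p$. As $m_p(G)\geq1$, the number $Y'$ of their children has conditional mean at most $gY_p$. Each child stays at $0$ independently with probability $1/g$. Put $\psi(t):=1-(1-t/g)^g$ for $t\in[0,1]$. By Jensen's inequality, with $0^0=1$,
$$
\EE\big((1-t)^{Y_{p+1}}\,|\,\Fa_p\big)=\EE\big((1-t/g)^{Y'}\,|\,\Fa_p\big)\geq(1-\psi(t))^{Y_p}.
$$
Let $t_0:=1$ and $t_{i+1}:=\psi(t_i)$. Iteration gives
$$
\PP(Y_\ell>0)\leq\EE\big(1-(1-t_\ell)^{Y_0}\big)\leq t_\ell\,\EE(Y_0).
$$
On $[0,1]$ we have
$$
-\psi''(t)=\frac ag(1-t/g)^{g-2}\geq\frac ag(1-1/g)^{g-1}\geq2\kappa.
$$
Thus $\psi(t)\leq t-\kappa t^2$, which gives $1/t_{i+1}\geq1/t_i+\kappa$ and $t_\ell\leq1/(\kappa(\ell+1))$. Using $\EE(Y_0)\leq N/(\tau r_n)$ and (\ref{Rell}), we obtain
$$
\pi_n^N(B)\leq\PP(Y_\ell>0)\leq\frac{2N}{\kappa\tau^2R_n}=2\tau.
$$
In the frozen system, let $Y_p$ count only the particles at $0$ whose line contains no frozen particle. The same inequalities hold, and they bound $\KK_n^\circ(z,B)$.
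\end{proof}

\section{Proofs of the Particle Estimates}\label{sec:proofs}

\subsection{Proof of Theorem \ref{T-const}}

The bounds follow from (\ref{density}) and Proposition \ref{P-upper}, and the claims on $\chi_N$ from Lemma \ref{L-one}. For optimality we may assume $\rho>1$. Take $S_p=\{1,\rho\}$, $G_p(x)=x$ and
$$
\eta_0=M_p(x,\cdot)=(1-t)\delta_1+t\delta_\rho,\qquad0<t<1.
$$
This model satisfies (A1), and every path has positive mass. The generations are independent, so
$$
D_n(x,\ldots,x)=\left[\EE\left(\frac{N(1+(\rho-1)t)}{x+N-1+(\rho-1)B_t}\right)\right]^n.
$$
For $x=1$, the supremum over $t$ is $\chi_N(\rho)^n$. For $x=\rho$, the limit as $t\downarrow0$ is $(1+(\rho-1)/N)^{-n}$. \qed

\subsection{Proof of Theorem \ref{T-bias}}

The upper bound in (i) follows from Theorems \ref{T-gap} and \ref{T-const}. For the lower bound, use the preceding model with $\rho=g$, which has $\beta(k)=0$ for $k\geq1$. Part (iii) follows from Lemma \ref{L-extinct}, and is trivial when $\tau>1$.

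In (ii), the bound on $R_n$ comes from (\ref{linear}), and the upper bound on $\Delta_{n,N}$ is Proposition \ref{P-upper} with $L=n$. By Lemma \ref{L-concat}, it remains to bound $1-d_1(n)$ from below. Put $\omega:=1/N$, $s:=R_n/N$ and $s_0:=a/(144g)$.

Suppose first that $s\leq s_0$. In (\ref{renewal}), use $u_p\geq1$, $r_k\geq g$ for $k\geq1$, and $(1-\omega)^n\geq1-s\geq1/2$. Together with (\ref{uU}), this gives
$$
\frac{as}{2g}\leq\omega\sum_{k=1}^n(1-\omega)^{k-1}(r_k-1)\leq u_n-1\leq2s.
$$
Lemma \ref{L-fluct} with $y=2$ yields $\EE((W-1)^2)\leq4s^2+32s^2$. Considering $\Za_n\leq2$ and $\Za_n>2$ separately, we also have
$$
1-\frac1{\Za_n}\geq\frac12\min(W-1,1)\geq\frac12\big[(W-1)-(W-1)^2\big].
$$
Hence
$$
1-d_1(n)\geq\frac12\Big(\frac{as}{2g}-36s^2\Big)\geq\frac{as}{8g}.
$$

Suppose now that $s>s_0$, and recall that $d_1$ is non-increasing. If $R_1/N\leq s_0$, let $L$ be the largest integer with $R_L/N\leq s_0$. As $R_{L+1}\leq(1+g)R_L$, the previous case gives $1-d_1(n)\geq as_0/(8g(1+g))$. If $R_1/N>s_0$, then $N<g/s_0$. In Lemma \ref{L-fluct} we have $\Za_1=1+a/N$, so $1-d_1(n)\geq a/(a+g/s_0)$. \qed

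\subsection{Proof of Theorem \ref{T-exact}}

Let $L:=\lceil N^{1/(1+c)}\rceil$. For $n<L$, (\ref{order}) follows from Theorem \ref{T-bias}(ii) and (\ref{r-c}). For $n\geq L$, Proposition \ref{P-upper} gives
$$
\Delta_{n,N}\leq n\,(c/L+r_L/N)\leq Cn/L.
$$
Since $R_L\asymp N$, the previous proof shows that $d_1(L)$ is bounded away from $1$. Lemma \ref{L-concat} then gives a lower bound of order $n/L$. This proves (\ref{order}).

We have $1/U_n(1/N)\leq b^-_{n,N}\leq d_1(n)$, so (\ref{exact}) is the case $j=1$ of the next result.

\begin{prop}\label{P-exact}
Let $\alpha=\alpha_c$ with $c>1$, and let $j\in\{1,2\}$. As $\min(n,N)\to\infty$,
$$
-\log d_j(n)\sim\log U_n(j/N)\sim\Lambda_c(jR_n/N).
$$
\end{prop}

\begin{proof}
Put $\omega:=j/N$ and $s:=\omega R_n$. By (\ref{jensen}) and Lemma \ref{L-renewal}, it suffices to prove that
$$
\liminf\frac{-\log d_j(n)}{\Lambda_c(s)}\geq1.
$$
Passing to subsequences, we may assume that $s$ is bounded or tends to infinity.

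Suppose that $s$ is bounded. Then $\Lambda_c(s)\asymp s$ and $n\omega=o(s)$. By (\ref{uU}) and Lemma \ref{L-renewal}, $\log u_n\sim\Lambda_c(s)$, and in particular $u_n$ is bounded. Apply Lemma \ref{L-fluct} with $y=u_n$. Since $\Za_n\geq1$, and $W=\Za_n$ whenever $\Za_n\leq u_n$, we have $1/\Za_n\leq1/u_n+|W-u_n|$. Hence
$$
d_j(n)\leq\frac1{u_n}+\omega u_n^2\sqrt{V_n}.
$$
As $c>1$, (\ref{r-c}) gives $A_i\to\infty$, and so $V_n=o(n^{2+2c})=o(R_n^2)$. Thus $-\log d_j(n)\geq\log u_n-o(s)$, as required.

Suppose that $s\to\infty$. Fix $s_*>0$, and let $L$ be the least integer with $\omega R_L\geq s_*$. Then $L\to\infty$, $\omega R_L\to s_*$ and
$$
\frac{n+1}{L+1}\sim(s/s_*)^{1/(1+c)}\to\infty.
$$
The bounded case and Lemma \ref{L-concat} give
$$
\liminf\frac{-\log d_j(n)}{s^{1/(1+c)}}\geq\frac{\Lambda_c(s_*)}{s_*^{1/(1+c)}}.
$$
Let $s_*\to\infty$ and use (\ref{ML}).
\end{proof}

\subsection{Proof of Theorem \ref{T-pg}}

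(i) By Theorem \ref{T-gap}, the derivation of (\ref{jensen}) applies with every $r_k$ replaced by $\rho$. The solution of (\ref{renewal}) is then $U_n=(1+\omega\rho)^n$.

(ii) The first inequality follows from (\ref{uU}), (\ref{jensen}) and $n+1\leq2R_n$. For the last one, we may assume $\tau\leq1$ in Lemma \ref{L-extinct}. Invariance of $\pi_n$ gives
\begin{equation}\label{d0}
d_0(n)\leq\pi_n\KK_n(B^c)+\pi_n\KK_n^\circ(B)\leq4\left(\frac N{\kappa R_n}\right)^{1/3},
\end{equation}
and Lemma \ref{L-concat} applies.

(iii) Let $L$ be the least integer with $\kappa R_L\geq12^3N$, so that $L\asymp N^{1/(1+c)}$. By (\ref{d0}), $d_0(L)\leq1/3$. For $n\geq L$, Lemma \ref{L-concat} gives
$$
\lambda_{n,N}\leq2\cdot3^{-\lfloor(n+1)/(L+1)\rfloor}\leq(2/3)^{\lfloor(n+1)/(L+1)\rfloor}.
$$
The opposite bound follows from (\ref{jensen}) and Lemma \ref{L-renewal}(a).

(iv) We have $(1-1/N)^{n+1}/U_n(2/N)\leq\epsilon_{n,N}\leq d_2(n)$. By (\ref{r-c}) and (\ref{ML}), $\Lambda_c(2R_n/N)$ has the order of the right side of (\ref{order}). It is therefore large compared with $n/N$ as $\min(n,N)\to\infty$. The claim follows from Proposition \ref{P-exact}. \qed

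\appendix

\section{Technical Results}

\begin{lem}\label{L-one}
Let $X^1,\ldots,X^{N-1}$ be independent with law $\mu$, and let $\rat(h)\leq\rho$. Put
$$
\phi(x):=\EE\left(\frac{N\mu(h)}{h(x)+\sum_ih(X^i)}\right).
$$
Then, for every $x$,
$$
\left(1+\frac{\rho-1}N\right)^{-1}\leq\phi(x)\leq\chi_N(\rho)\leq1+\frac{\rho-1}N.
$$
Moreover, $N(\chi_N(\rho)-1)$ has the limit stated in Theorem \ref{T-const}.
\end{lem}

\begin{proof}
Rescale $h$ to take values in $[1,\rho]$. As $\sum_ih(X^i)\geq N-1$, we have $\rat(\phi)\leq1+(\rho-1)/N$. By exchangeability, $\mu(h\phi)=\mu(h)$, so $\inf\phi\leq1\leq\sup\phi$. Hence $\phi$ lies between the two outer bounds. The number $\chi_N(\rho)$ is a value of such a function on a two point space, so it obeys them too.

Write $\mu(h)=1+(\rho-1)t$. The variables $h(X^i)$ are conditional expectations of independent $\{1,\rho\}$-valued variables, each equal to $\rho$ with probability $t$. Jensen's inequality and $h(x)\geq1$ give $\phi(x)\leq\chi_N(\rho)$.

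Finally, let $v:=(\rho-1)t$ and $Y:=1+(\rho-1)B_t/N$, so that $Y\geq1$. A second order expansion of $1/Y$ at $1+v$ gives, uniformly in $t$,
\begin{align*}
\EE\left(\frac{1+v}Y\right)&=1+\frac1N\left(\frac v{1+v}+\frac{(\rho-1)^2t(1-t)}{(1+v)^2}\right)+\mathcal O(N^{-3/2})\\
&=1+\frac{\rho v}{N(1+v)^2}+\mathcal O(N^{-3/2}).
\end{align*}
The maximum of $v/(1+v)^2$ over $[0,\rho-1]$ is attained at $v=\min(1,\rho-1)$.
\end{proof}

\begin{lem}\label{L-renewal}
Let $\alpha=\alpha_c$ with $c\geq1$, let $0<\omega\leq1$, and put $s:=\omega R_n$.

(a) There is $C=C(a,c)$ such that $U_n(\omega)\leq2\exp(Cn\omega^{1/(1+c)})$.

(b) As $n\to\infty$ and $\omega\to0$, we have $\limsup\log U_n(\omega)/\Lambda_c(s)\leq1$. If $s$ stays bounded, this ratio tends to $1$.
\end{lem}

\begin{proof}
Iterating (\ref{renewal}) gives
$$
U_n=\sum_{l\geq0}\omega^lR_n^{(l)},\qquad R_n^{(l)}:=\sum_{\substack{k_1,\ldots,k_l\geq1\\k_1+\cdots+k_l\leq n}}r_{k_1}\cdots r_{k_l},\qquad R_n^{(0)}:=1.
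$$
Let $\widehat r(x):=\sum_{k\geq1}r_ke^{-kx}$. For every $x>0$,
\begin{equation}\label{chernoff}
\omega^lR_n^{(l)}\leq e^{nx}\,(\omega\,\widehat r(x))^l.
\end{equation}
By (\ref{r-c}), $\widehat r(x)\leq C'x^{-1-c}$ for all $x>0$. Choosing $x=(2C'\omega)^{1/(1+c)}$ proves (a).

By (\ref{r-c}) again, $\widehat r(x)\sim K\Gamma(1+c)x^{-1-c}$ as $x\downarrow0$. Hence, when $n\to\infty$ and $t/n\to0$,
\begin{equation}\label{laplace}
\omega\,\widehat r(t/n)\sim\Gamma(2+c)\,s\,t^{-1-c}.
\end{equation}
To prove (b), we may assume that $s$ converges in $[0,\infty]$. If $s\to0$, then (\ref{uU}) gives $\log U_n\sim s\sim\Lambda_c(s)$.

Suppose that the limit is positive and finite. For each $l$, Riemann sums and the Dirichlet integral give
$$
\frac{R_n^{(l)}}{R_n^l}\longrightarrow\int_{\substack{t_i\geq0\\t_1+\cdots+t_l\leq1}}\prod_{i=1}^l(1+c)\,t_i^c\,dt_i=\frac{\Gamma(2+c)^l}{\Gamma(1+(1+c)l)}.
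$$
For a large fixed $t$, (\ref{chernoff}) and (\ref{laplace}) eventually bound the $l$-th term of $U_n$ by $e^t2^{-l}$. Dominated convergence gives $\log U_n-\Lambda_c(s)\to0$.

If $s\to\infty$, fix $\varepsilon>0$ and take $t:=(1+\varepsilon)(\Gamma(2+c)s)^{1/(1+c)}$. Then $t/n\asymp\omega^{1/(1+c)}\to0$, and $\omega\,\widehat r(t/n)\to(1+\varepsilon)^{-1-c}<1$. Summing (\ref{chernoff}) gives $\log U_n\leq t+\mathcal O(1)$. Use (\ref{ML}) and let $\varepsilon\downarrow0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{adh}
C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, 72 (2010).

\bibitem{alv}
C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24 (2018). Numbering as in arXiv:1312.6432.

\bibitem{birkhoff}
G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85 (1957).

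\bibitem{cv}
N. Champagnat and D. Villemonais. Exponential convergence to quasi-stationary distribution and $Q$-process. \emph{Probab. Theory Related Fields}, 164 (2016).

\bibitem{cdj}
H. P. Chan, P. Del Moral, and A. Jasra. A sharp first order analysis of Feynman-Kac particle models. arXiv:1411.3800 (2014).

\bibitem{d-2004}
P. Del Moral. \emph{Feynman-Kac Formulae}. Springer (2004).

\bibitem{d-2013}
P. Del Moral. \emph{Mean Field Simulation for Monte Carlo Integration}. Chapman \& Hall (2013).

\bibitem{dkp}
P. Del Moral, R. Kohn, and F. Patras. On particle Gibbs Markov chain Monte Carlo models. arXiv:1404.5733 (2014).

\bibitem{gd}
F. Giraud and P. Del Moral. Nonasymptotic analysis of adaptive and annealed Feynman-Kac particle models. \emph{Bernoulli}, 23 (2017).

\bibitem{golowich}
N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887 (2026).

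\bibitem{hr}
J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. \emph{Bernoulli}, 25 (2019). Numbering as in arXiv:1503.00966.

\bibitem{klsv}
J. Karjalainen, A. Lee, S. S. Singh, and M. Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

\bibitem{ldm}
F. Lindsten, R. Douc, and E. Moulines. Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, 42 (2015).

\bibitem{vdp}
E. A. van Doorn and P. K. Pollett. Quasi-stationary distributions for discrete-state models. \emph{European J. Oper. Res.}, 230 (2013).

\bibitem{zhu}
Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381 (2026).

\end{thebibliography}
\end{document}
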